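# Forward Individual Selection for Dynamic Treatment Regimes: Polynomial Time and Sample Size from All-Regime Contrast Models and Single-Regime Coverage

Claude

*Autonomous unpublished manuscript*

**Summary**

Structural nested models describe the effect of each treatment and leave the rest of the disease process unspecified. We show that such models suffice to learn a treatment regime with many stages and many covariates. The data come from a sequentially randomized trial with known probabilities, bounded away from zero, and a bounded outcome. For every regime based on given tailoring variables, we assume that the treatment contrasts depend only on those variables and are close in mean to an ℓ₁-bounded combination of D known functions. No Markov property, outcome model, Bellman completeness, eigenvalue condition or margin condition is required. A new procedure, forward individual selection, competes with every regime whose tailoring variables are covered by the trial. Its sample size is polynomial in the number of stages and logarithmic in D, and its running time is polynomial, although the exponents are large. It also gives a finite-sample confidence interval for the value of the reported regime. When the contrasts are exactly linear, a simpler method attains a root-n rate with polynomial dependence on the dimension. Under the same assumptions, ordinary A-learning can have asymptotic bias exponential in the number of stages.

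## 1 Introduction

A dynamic treatment regime chooses a treatment at each of T stages from the information accrued so far. The standard estimators work backwards in time, and each stage regresses a pseudo-outcome built from later fits. The pseudo-outcome involves a maximum, so the estimators are non-regular whenever some patients have no treatment effect (Robins, 2004). We call these patients non-responders.

Song, Wang, Zeng and Kosorok (2011) proposed to identify the non-responders by penalizing each patient's treatment effect, a step they named individual selection. Their theory concerns two stages and covariates with finite support, and they indicate how to repeat the argument over more stages. They also point to extensions to structural nested models, continuous covariates, multilevel treatments and high-dimensional states.

Repeating a two-stage argument does not show how errors accumulate. If each stage multiplies the error by a constant, the required number of patients is exponential in T. Section 2.3 shows that this happens to A-learning in a trial where no treatment has any effect. The question is whether individual selection can prevent such growth when only treatment effects are modelled and there are too many covariates to estimate any one patient's effect reliably.

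We prove that it can, provided that the model holds for every regime based on the tailoring variables and that the randomization probabilities are known. There are three parts to the answer.

First, Theorem 1 gives polynomial sample size and running time for any ℓ₁-bounded contrast model, with logarithmic dependence on the number of covariates. The covariates may be arbitrarily correlated, and a small mean approximation error is allowed. Coverage is needed only for the regime used as a comparator, and only for the marginal laws of its tailoring variables. To our knowledge, no such guarantee has been published even for Markov decision processes with all Q-functions modelled.

Second, the method selects individuals without using their estimated treatment effects. It carries additive weights forward in time in place of products of inverse probabilities. A patient whose predicted weight is extreme is, in an average sense, either a non-responder or of a type that is rare in the trial. Leaving such patients on the trial's randomization costs little and keeps the weights bounded.

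Third, all guarantees hold in finite samples, whatever the proportion of non-responders. For exactly linear contrasts, Theorem 2 shows that a soft-threshold form of individual selection has regret of order $T^{3/2}n^{-1/2}$, up to a logarithm and factors for dimension, randomization and coverage.

Section 2 describes the problem and earlier work. Section 3 presents the procedures and their properties. Section 4 discusses limitations. Proofs are in the Appendix.

## 2 Statistical Problems with Many Stages

### 2.1 Regimes and Contrasts

Patients are independent and identically distributed. At stage $t=1,\dots,T$, a patient has history $H_t$ and receives a treatment $A_t$ from a finite set $\mathcal A$. The history $H_{t+1}$ contains $(H_t,A_t)$. The outcome $Y\in[0,1]$ is a function of $H_{T+1}$, and the tailoring variables $X_t$ are a given function of $H_t$. The trial uses known probabilities
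$$P(A_t=a\mid H_t)=p_t(a\mid X_t)\ge 1/\kappa,\qquad \kappa\ge2 .$$
In particular $|\mathcal A|\le\kappa$. The symbol $E$ denotes expectation in the trial.

A regime $\pi$ assigns treatments with probabilities $\pi_t(a\mid H_t)$. It is *tailored* if these depend on $H_t$ only through $X_t$. Its law has density $\prod_t\pi_t(A_t\mid H_t)/p_t(A_t\mid X_t)$ with respect to the trial law, and its value is $V(\pi)=E_\pi Y$. For a stage-$t$ function $g$, write $g(\cdot,\pi)=\sum_a\pi_t(a\mid H_t)g(\cdot,a)$.

Starting from $W^\pi_{T+1}=Y$, define
$$Q_t^\pi(H_t,a)=E(W^\pi_{t+1}\mid H_t,A_t=a),\qquad W_t^\pi=Q_t^\pi(H_t,\pi).$$
The *contrast* of $\pi$ is
$$\gamma_t^\pi(H_t,a)=Q^\pi_t(H_t,a)-Q_t^\pi(H_t,p)\in[-1,1].$$
It compares treatment $a$ with randomization when $\pi$ is followed afterwards. It depends on $\pi$ only through the stages after $t$.

For any two regimes,
$$E_{\pi'}(W^\pi_{t+1}\mid H_t)-W_t^\pi=\gamma_t^\pi(H_t,\pi')-\gamma_t^\pi(H_t,\pi).\tag{1}$$
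Summation gives two familiar identities (Kakade and Langford, 2002; Murphy, 2003; Robins, 2004):
$$V(\pi')-V(\pi)=\sum_{t}E_{\pi'}\{\gamma_t^\pi(H_t,\pi')-\gamma_t^\pi(H_t,\pi)\},\tag{2}$$
$$W_t^\pi=E\Big\{Y+\sum_{s\ge t}\gamma_s^\pi(H_s,\pi)\,\Big|\,H_t\Big\}.\tag{3}$$

We measure coverage by
$$C(\pi)=\max_t E\Big[\Big\{\frac{dP_\pi^{X_t}}{dP^{X_t}}(X_t)\Big\}^2\Big]\ge1,$$
where $P_\pi^{X_t}$ and $P^{X_t}$ are the laws of $X_t$ under $\pi$ and in the trial. This quantity can stay bounded as $T$ grows, even though the likelihood ratio of whole histories typically has exponentially large variance.

### 2.2 A-Learning Procedure

Consider treatments $\pm1$ assigned by a fair coin, a scalar $X_t$, and the model $\gamma_t(H_t,a)=\psi_tX_ta$. Let $\mathbb P_n$ denote the sample mean. In its basic form, A-learning computes, for $t=T,\dots,1$,
$$\hat\psi_t=\frac{\mathbb P_n\big[X_tA_t\{Y+\sum_{s>t}(|\hat\psi_sX_s|-\hat\psi_sX_sA_s)\}\big]}{\mathbb P_nX_t^2}.\tag{4}$$
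It needs no model for the part of the outcome that treatment does not affect.

### 2.3 Non-regularity over a Long Horizon

For a non-responder, the term $|\hat\psi_sX_s|$ is pure error. Earlier treatments can influence $X_s$, so earlier regressions mistake this error for a treatment effect.

To see the consequence, let the baseline history contain independent fair signs $A_{-6},\dots,A_0$, and put
$$X_t=1\{A_{t-1}+\dots+A_{t-7}>0\}.$$
Let $Y$ be Bernoulli$(1/2)$ and independent of everything else. The model of Section 2.2 then holds for every regime with $\psi_t=0$, and every regime has $C(\pi)\le2$.

**Proposition 1.** *In this trial, for each fixed $T\ge8$, $\sqrt n\,\hat\psi_1$ converges in distribution to a variable with mean at least $0.79\,(35/32)^{\lfloor (T-1)/7\rfloor}$.*

### 2.4 Review of Existing Approaches

Moodie and Richardson (2010) and Chakraborty, Murphy and Strecher (2010) introduced hard and soft thresholding of the pseudo-outcome. Song et al. (2011) moved the shrinkage into the fitting criterion. Laber et al. (2014) constructed confidence intervals that allow for non-regularity, and Shi et al. (2018) studied high-dimensional A-learning. These analyses keep the number of stages fixed.

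In reinforcement learning, polynomial dependence on $T$ is usually obtained from Bellman completeness. This requires every regression target produced by a fitted function to lie in the model (Chen and Jiang, 2019). High-dimensional results such as Hao et al. (2021) and Golowich, Moitra and Rohatgi (2024) use sparse linear structure of this kind in the transitions.

Without completeness there are strong negative results. Modelling the Q-functions of all regimes is insufficient when the data are isolated transitions (Foster et al., 2022). With whole trajectories, modelling only the Q-function of the evaluated or optimal regime is insufficient (Jia et al., 2024; Liu, Snyder and Wei, 2026).

The closest positive results assume a Markov decision process in which the Q-function of every regime is linear. Weisz, György and Szepesvári (2023) showed that completeness is restored by skipping states where treatment has little effect. Tkachuk, Weisz and Szepesvári (2024) and Tkachuk, Szepesvári and Tan (2025) deduced polynomial sample sizes for trajectory data when all regimes are covered. Zheng (2026) gave a polynomial-time backward algorithm for the linear model. These papers model whole Q-functions, and their sample sizes are polynomial in the number of features. The optimization results of Tkachuk and coauthors do not require known randomization probabilities, whereas ours do.

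Several of our tools come from earlier work:

- Lemma 2 compares two regimes that differ at one stage, a device of Weisz et al. (2023).
- Huang, Chen and Jiang (2023) truncate density ratios recursively, using a model for the densities.
- Section 3.2 uses defensive forecasting (Vovk, Takemura and Shafer, 2005) to obtain a form of multicalibration (Hébert-Johnson et al., 2018; Gupta et al., 2022).
- The regime update is that of Even-Dar, Kakade and Mansour (2009).

The new element is the use of calibrated additive weights to select individuals, with no model for the weights.

## 3 Learning Based on Forward Individual Selection

### 3.1 Estimation Procedure

At stage $t$, let $\mathcal D_t$ be a dictionary of at most $D$ known functions $f(x,a)\in[-1,1]$, centred so that $f(x,p)=0$. For a given $B\ge1$, the contrast model is
$$\mathcal G_t=\Big\{\sum_{f\in\mathcal D_t}\psi_ff:\ \sum_f|\psi_f|\le B\Big\}.$$
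With a fair coin and covariates in $[-1,1]$, the functions $f(x,a)=x_la$ give the usual linear contrast model.

For a tailored regime $\pi$ and functions $\chi_t(x)\in[0,1]$, let $\pi[\chi]$ be the regime with probabilities $p_t+\chi_t(\pi_t-p_t)$. It selects a patient with probability $\chi_t(X_t)$, treats selected patients according to $\pi$, and randomizes the others.

The procedure starts from $\pi^1=p$ and runs for $R$ rounds. Round $k$ uses $T+1$ fresh groups of $m$ patients. Within the round, write $\pi=\pi^k$ and
$$\zeta_t=\pi_t(A_t\mid X_t)/p_t(A_t\mid X_t)-1 .$$

**Step 1 (forward selection).** We maintain weights with indices $j$. Each has a starting stage $h_j$ and an initial value $q_j$:

- For $1\le h\le T$ and $f\in\mathcal D_h$, the *target* $j=(h,f)$ has $h_j=h$ and $q_j=f(X_h,A_h)$.
- One more target, $j=\mathrm v$, has $h_j=0$ and $q_j=1$. It estimates the value.
- The *monitor* $j=0$ has $h_0=0$ and $q_0=1$. It determines who is selected.

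The weights are
$$M^j_{h_j+1}=q_j,\qquad M^j_{t+1}=M_t^j+v_t^j(X_t)\zeta_t+1\{j=0\}\quad(t>h_j).\tag{5}$$
For $t=1,\dots,T$ in turn, the functions $v_t^j$ and selection probabilities $\chi_t^j$ are computed from group $t$, as in Section 3.2. The regime produced in this round is $\tilde\pi^k=\pi[\chi^0]$.

**Step 2 (estimation).** Let $\mathbb P_m$ be the mean over group $T+1$. For each target put $\hat\theta_j=\mathbb P_m(M^j_{T+1}Y)$, and set $\hat V^k=\hat\theta_{\mathrm v}$. For each $t$, solve a linear program of the type used by Candès and Tao (2007):
$$\check g_t\in\operatorname*{argmin}_{g\in\mathcal G_t}\ \max_{f\in\mathcal D_t}\big|\hat\theta_{(t,f)}-\mathbb P_m\{f(X_t,A_t)g(X_t,A_t)\}\big|.\tag{6}$$
Let $\hat g_t^k$ be $\check g_t$ truncated to $[-1,1]$.

**Step 3 (update).** Set $\pi_t^{k+1}(a\mid x)\propto\pi_t^k(a\mid x)\exp\{\varepsilon\hat g_t^k(x,a)\}$.

The procedure reports $\hat\pi=\tilde\pi^k$ and $\hat V=\hat V^k$ from a round with the largest $\hat V^k$.

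### 3.2 Implementation

Given an accuracy $\varepsilon\in(0,1]$ and an error probability $\delta\in(0,1)$, set
$$\lambda=\frac{\varepsilon^2}{100\kappa BT},\qquad K_0=\frac{2T}{\varepsilon^2},\qquad K_1=\frac{4K_0}{\lambda^2},\qquad L=\kappa TK_1,\qquad R=\Big\lceil\frac{2\log\kappa}{\varepsilon^2}\Big\rceil,$$
$$\ell=\log\frac{10TD^3R(T+1)}{\delta},\qquad m=\Big\lceil\Big(\frac{36B^2TL}{\lambda^2}\Big)^2\ell\Big\rceil,\qquad \eta=\frac1L\sqrt{\frac{\ell}{2m}} .$$

Selection uses the continuous thresholding functions
$$c_K(w)=\min\{1,(2-|w|/K)_+\},\qquad s_K(w)=\operatorname{sgn}(w)\{1-c_K(w)\}.$$
They satisfy
$$|w|c_K(w)\le K,\qquad |w|c_K(w)\le2Kc_K(w),\qquad ws_K(w)\ge K\{1-c_K(w)\}.\tag{7}$$

Fix a stage $t$. For every index with $h_j<t$, we forecast $M_t^j$ from $X_t=x$ by a number $w^j\in[-L,L]$. Write $c^0,s^0$ for $c_{K_0}(w^0),s_{K_0}(w^0)$. For a target $j$, write $c^j,s^j$ for $c_{K_1}(w^j),s_{K_1}(w^j)$.

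The forecast errors will be made nearly orthogonal to the following *tests* and their negatives. Here $f,f'\in\mathcal D_t$ and $\bar f=f(x,\pi)$.
$$\begin{aligned}
\text{Tests for a target } j:&\quad c^0c^j\bar f,\qquad c^0s^j\bar f\bar f'.\\
\text{Tests for the monitor}:&\quad c^0\bar f,\qquad s^0\bar f\bar f',\qquad c^0(1-c^j)\bar f\bar f'\ \text{ for each target with } h_j<t .
\end{aligned}\tag{8}$$
There are at most $10TD^3$ tests, all bounded by one in absolute value.

Process the patients $i=1,\dots,m$ of group $t$ in order. Before patient $i$ is used, a forecast function $w_i(x)=(w_i^j(x))_j$ is defined. A test $e$ belonging to index $j$ then receives the score
$$r_{ie}=e\{w_i(X_{ti}),X_{ti}\}\,\{M^j_{ti}-w_i^j(X_{ti})\}.$$
The forecast $w_i$ is built from the probability weights $\omega_{ie}\propto\exp(\eta\sum_{i'<i}r_{i'e})$ on the set of all tests, as follows.

For a continuous function $F$ on $[-L,L]$, define its *balance point* to be $L$ if $F(L)\ge0$. Otherwise it is $-L$ if $F(-L)\le0$, and the smallest zero of $F$ in the remaining case. A balance point $w$ satisfies
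$$(y-w)F(w)\le0\quad\text{for all }y\in[-L,L].\tag{9}$$

At a given $x$, the $\omega_i$-weighted sum of the tests for target $j$ has the form $c^0F^j(w^j)$. Let $w_i^j(x)$ be the balance point of $F^j$. With these values fixed, the weighted sum of the monitor's tests is a function of $w^0$ alone. Let $w_i^0(x)$ be its balance point. Each function has at most five linear pieces, so the balance points are explicit.

Finally, let $\langle\cdot\rangle$ denote the average of an expression over the forecasts $w_1(x),\dots,w_m(x)$. Define
$$\chi_t^0=\langle c^0\rangle,\quad v_t^0=\langle c^0w^0\rangle,\qquad \chi_t^j=\langle c^0c^j\rangle,\quad v_t^j=\langle c^0c^jw^j\rangle\quad(j\ne0).\tag{10}$$
By (7), $|v_t^0|\le K_0$ and $|v_t^j|\le K_1$. Since $|\zeta_t|\le\kappa-1$, every weight that is forecast or used in Step 2 lies in $[-L,L]$.

### 3.3 Finite-Sample Results

We use two conditions.

**A1.** For every tailored regime $\pi$ and every $t$, the contrast $\gamma_t^\pi(H_t,a)$ depends on $H_t$ only through $X_t$. We then write it as $\gamma_t^\pi(X_t,a)$.

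**A2.** For every tailored regime $\pi$ and every $t$, some $g\in\mathcal G_t$ satisfies
$$E\max_a|\gamma_t^\pi(X_t,a)-g(X_t,a)|\le\xi .$$

Condition A1 says that the tailoring variables contain the effect modifiers. They need not contain the prognostic variables. Both conditions include randomized regimes, and the coefficients in A2 may change with the regime.

The conditions hold in a Markov decision process with state $X_t$ whose Q-functions all lie in an ℓ₁ ball of bounded features, after centring and rescaling those features. They are strictly weaker than this. Adding to $Y$ any function of covariates that treatment does not influence changes no contrast, apart from rescaling. If no treatment affects the outcome, both conditions hold with $\xi=0$ for every dictionary. In particular they hold in the trial of Proposition 1.

Let $\pi^{\mathrm{opt}}$ be the optimal regime given by backward induction, with contrasts $\gamma_t^{\mathrm{opt}}$. Under A1 it can be taken to be tailored. Let $\pi^{(t)}$ randomize through stage $t$ and then follow $\pi^{\mathrm{opt}}$. From here on, $E$ integrates over a new patient with all fitted functions held fixed.

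**Theorem 1.** *In the trial of Section 2.1, assume A1 and A2 with*
$$\xi\le\frac{\lambda^2}{24BTL}\asymp\frac{\varepsilon^{10}}{\kappa^5B^5T^7}.$$
*Forward individual selection uses*
$$n=R(T+1)m=O\Big(\kappa^{11}B^{12}T^{15}\varepsilon^{-22}\log\frac{\kappa TD}{\varepsilon\delta}\Big)$$
*patients. With probability at least $1-\delta$, all of the following hold.*

*(a) For every regime $\pi^*$, tailored or not,*
$$V(\pi^*)-V(\hat\pi)\le4T\varepsilon\sqrt{C(\pi^*)} .$$

*(b) $|\hat V-V(\hat\pi)|\le\varepsilon^2$.*

*(c) For every $t$, the average $\bar g_t=R^{-1}\sum_k\hat g_t^k$ satisfies*
$$E|\bar g_t(X_t,A_t)-\gamma_t^{\mathrm{opt}}(X_t,A_t)|\le7T\varepsilon\sqrt{C(\pi^{(t)})}.$$

*The computation consists of $RT$ linear programs with $O(D)$ variables and constraints, and a number of elementary operations and dictionary evaluations polynomial in $n$ and $D$.*

To come within $\Delta\le1$ of every regime with $C(\pi^*)\le C$, take $\varepsilon=\Delta/(4T\sqrt C)$. The sample size is then polynomial in $\kappa$, $B$, $T$, $C$, $1/\Delta$ and $\log(D/\delta)$. Part (b) is a confidence interval that needs no coverage condition. Part (c) bounds the error in the optimal contrasts, which are the quantities that (4) estimates poorly.

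The theorem also applies to nonlinear models. If the contrasts belong to any known class of centred functions bounded by one, take a uniform $\xi$-cover of the class as the dictionary, with $B=1$. The sample size then depends on the class only through the logarithm of its covering number. The running time depends on the covering number itself.

### 3.4 A Root-n Rate for Linear Contrasts

When each patient's contrast has a usable confidence interval, selection can be done in one backward pass. Consider the following alternative to A2.

**A2′.** There are known features $\phi_t(x,a)\in\mathbb R^d$ such that, for every tailored $\pi$, $\gamma_t^\pi(x,a)=\phi_t(x,a)^\top\psi_{ta}^\pi$ for some vectors $\psi^\pi_{ta}$.

No bounds on the features, coefficients or eigenvalues are assumed. Split $n\ge T$ patients into $T$ groups of size $n_0=\lfloor n/T\rfloor$. Put $Z_T=Y$ and $\beta=4\kappa\sqrt d\,\log(4d\kappa T/\delta)$. For $t=T,\dots,1$, carry out two steps.

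**Step 1′.** For each $a$, use group $t$ to regress
$$U_{ta}=\big[1\{A_t=a\}/p_t(a\mid X_t)-1\big]Z_t$$
on $\phi_t(X_t,a)$ by least squares. Call the fit $\hat\gamma_t(x,a)$ and the unnormalized Gram matrix $G_{ta}$. With $\phi=\phi_t(x,a)$, set
$$b_t(x,a)=\beta(\phi^\top G_{ta}^+\phi)^{1/2}$$
if $\phi$ is in the range of $G_{ta}$, and $b_t(x,a)=\infty$ otherwise.

**Step 2′.** Let $\hat a_t(x)$ maximize $\hat\gamma_t(x,a)-b_t(x,a)$, and let $\rho_t(x)$ be the positive part of the maximum. Put $Z_{t-1}=Z_t+\rho_t(X_t)$.

The regime $\hat\pi^{\mathrm{lin}}$ gives treatment $\hat a_t(x)$ if $\rho_t(x)>0$ and randomizes otherwise. For two symmetric treatments, $\rho_t$ has the soft-threshold form of Chakraborty et al. (2010). Here it is added to the observed outcome, and the threshold is a simultaneous confidence radius.

**Theorem 2.** *In the trial of Section 2.1, assume A1 and A2′.*

*(a) With probability at least $1-\delta$, $V(\hat\pi^{\mathrm{lin}})\ge V(p)$, and there is a tailored regime $\nu$ such that, for all $t$, $\gamma_t^\nu(X_t,\hat a_t(X_t))>0$ almost surely on $\{\rho_t(X_t)>0\}$.*

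*(b) For every regime $\pi^*$, the mean of $V(\pi^*)-V(\hat\pi^{\mathrm{lin}})$ over training samples is at most*
$$\delta+12\,d\,(\kappa T)^{3/2}\sqrt{C(\pi^*)/n}\,\log(4d\kappa T/\delta).$$

*(c) If $\bar Z_0$ is the mean of $Z_0$ over $n'$ further patients, then with probability at least $1-2\delta$,*
$$V(\hat\pi^{\mathrm{lin}})\ge\bar Z_0-4\log(2/\delta)/\sqrt{n'} .$$

By (a), patients who have no treatment effect under any regime are not selected. In the trial of Proposition 1, with probability at least $1-\delta$, every stage therefore uses $Y$ itself and no error is passed on.

## 4 Discussion

Individual selection was introduced to repair the limiting distribution of an estimator. The results above show that it also controls the accumulation of error over stages. With known randomization, a contrast model for all tailored regimes is enough for polynomial sample size and time, even with many correlated covariates.

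The results have several limits. The exponents in Theorem 1 are large and have not been optimized, so the theorem establishes what is possible and does not supply practical tuning constants. We claim no minimax optimality for either theorem and report no numerical study. Our confidence statements are conservative finite-sample bounds; we have not derived Wald intervals for the optimal coefficients.

Conditions A1 and A2 are also stronger than a model for the optimal regime alone. The lower bounds cited in Section 2.4 indicate that some strengthening is necessary. It remains open whether a polynomial-time method can attain the one-stage statistical rate under these conditions, and how to proceed when treatment probabilities must be estimated.

## Appendix: Proofs

Identities between conditional expectations hold almost surely in the trial. They hold almost surely under every regime as well, because $p_t\ge1/\kappa$.

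### A.1 Proof of Proposition 1

We have $EX_t^2=1/2$. The variables $X_tA_tY$ are centred and uncorrelated, with variance $1/4$. Hence $\sqrt n\,\mathbb P_n(X_tA_tY)/\mathbb P_nX_t^2$, $t\le T$, converge jointly to independent standard normal variables $G_t$.

For $s>t$ we have $E(X_tA_tX_sA_s)=0$, and for $s>t+7$ we have $E(X_tA_tX_s)=0$.

Now let $t<s\le t+7$. Let $\mathcal E$ be the event that the six signs other than $A_t$ defining $X_s$ sum to zero, so that $P(\mathcal E)=5/16$. Averaging over $A_t$ gives $E(X_tA_tX_s)=E(X_t1_{\mathcal E})/2$. Reversing all signs preserves $\mathcal E$ and replaces $X_t$ by $1-X_t$. Therefore $E(X_t1_{\mathcal E})=5/32$, and $E(X_tA_tX_s)/EX_t^2=5/32$.

By (4) and the continuous mapping theorem, the $\sqrt n\,\hat\psi_t$ converge jointly to
$$\Psi_t=G_t+\frac5{32}\sum_{s=t+1}^{\min(t+7,T)}|\Psi_s| .$$
Since $G_t$ is symmetric and independent of the sum, $E|\Psi_t|\ge E|G_t|>0.79$. For $t\le T-7$,
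$$E|\Psi_t|\ge E\Psi_t\ge\frac{35}{32}\min_{t<s\le t+7}E|\Psi_s| .$$
Backward induction completes the proof. ∎

### A.2 Proof of Theorem 1

Put $\alpha=6L\sqrt{\ell/m}$ and $\tau=\lambda^2/(3T)$. The choice of $m$ and the bound on $\xi$ give
$$B^2\alpha+4BL\xi\le\tau .\tag{11}$$

**Lemma 1.** *With probability at least $1-\delta$, the following hold in every round.*

*(i) At every stage $t$, each test $e$ belonging to an index $j$ satisfies $|E\langle e\,(M_t^j-w^j)\rangle|\le\alpha$.*

*(ii) Each $\hat\theta_j$, and each $\mathbb P_m\{f(X_t,A_t)f'(X_t,A_t)\}$ with $f,f'\in\mathcal D_t$, is within $\alpha$ of its expectation.*

*Proof.* Fix a round and a stage, and condition on all groups used earlier. The scores satisfy $|r_{ie}|\le2L$. By (9) and $c^0\ge0$, we have $\sum_e\omega_{ie}r_{ie}\le0$. Hoeffding's lemma then gives
$$\log\sum_e\omega_{ie}\exp(\eta r_{ie})\le2\eta^2L^2 .$$
The left side telescopes over $i$, and the logarithm of the number of tests is at most $\ell$. Thus every test has
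$$\sum_ir_{ie}\le\ell/\eta+2\eta mL^2=2L\sqrt{2m\ell}.$$

The function $w_i$ does not depend on patient $i$ or later patients. The conditional means of the $r_{ie}$ given earlier patients therefore sum to $mE\langle e\,(M_t^j-w^j)\rangle$. By the Azuma–Hoeffding inequality, this sum exceeds $\sum_ir_{ie}+2L\sqrt{2m\ell}$ with probability at most $\exp(-\ell)$. The tests include their negatives and $4\sqrt2<6$. So (i) fails for this group with probability at most $10TD^3\exp(-\ell)$.

Part (ii) concerns at most $3TD^2$ means of variables bounded by $L$. By Hoeffding's inequality, it also fails with probability at most $10TD^3\exp(-\ell)$. A union bound over the $R(T+1)$ groups finishes the proof. ∎

The rest of the argument is deterministic on this event. Fix a round, and write $\pi=\pi^k$ and $\tilde\pi=\tilde\pi^k$. For a tailored regime $\nu$, put
$$\Gamma_t^\nu=\gamma_t^\nu(X_t,\pi)\in[-1,1].$$

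We first extend Lemma 1 to true contrasts. Let $e$ be obtained from a test in (8) by replacing $\bar f$ with $\Gamma_t^\nu$ in a linear test, or $\bar f\bar f'$ with $(\Gamma_t^\nu)^2$ in a quadratic test. Then
$$|E\langle e\,(M_t^j-w^j)\rangle|\le\tau .\tag{12}$$
To see this, take $g$ from A2. The functions $g(x,\pi)$ and $g(x,\pi)^2$ are linear combinations of the $\bar f$ and the $\bar f\bar f'$ respectively, with absolute coefficients summing to at most $B^2$. They contribute at most $B^2\alpha$. They differ from $\Gamma_t^\nu$ and $(\Gamma_t^\nu)^2$ by at most $2B\xi$ in mean, and $|M_t^j-w^j|\le2L$. Now (11) gives (12).

The additive weights (5) stand in for the multiplicative weights
$$\Lambda^j_{h_j+1}=q_j,\qquad\Lambda^j_{t+1}=\Lambda_t^j(1+\chi_t^j\zeta_t)+1\{j=0\}.$$
The factor $1+\chi_t^j\zeta_t$ is the stage-$t$ likelihood ratio of $\pi[\chi^j]$. It is nonnegative with conditional mean one. Hence $E|\Lambda_t^j|\le1$ for targets, and
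$$\Lambda_t^0=\sum_{h=0}^{t-1}\ \prod_{h<s<t}(1+\chi_s^0\zeta_s)\ge0,\qquad E\Lambda_t^0=t .\tag{13}$$

The two kinds of weight are not close to each other. The next lemma shows that they nearly agree on the functions that matter.

**Lemma 2.** *Let $j$ be any index and $\nu$ any tailored regime. For $h_j<t\le T+1$,*
$$|E\{(\Lambda_t^j-M_t^j)W_t^\nu\}|\le T\tau .\tag{14}$$
*For $h_j<t\le T$ and any measurable $u$ with values in $[-1,1]$,*
$$|E\{(\Lambda_t^j-M_t^j)\,u(X_t)(\Gamma_t^\nu)^2\}|\le2T\tau .\tag{15}$$

*Proof.* The variable $W_t^\nu$ does not depend on the rules of $\nu$ before stage $t$. We may therefore assume that $\nu$ equals $\pi[\chi^j]$ at all stages $h_j<s<t$. At such a stage, (1) gives
$$E(W_{s+1}^\nu\mid H_s)=W_s^\nu-\chi_s^j\Gamma_s^\nu,\qquad E(\zeta_sW^\nu_{s+1}\mid H_s)=\Gamma_s^\nu .$$
Let $z_s=E\{(\Lambda_s^j-M_s^j)W_s^\nu\}$. Both weights are functions of $H_s$, and the terms $1\{j=0\}$ in their recursions cancel. Substitution yields
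$$z_{s+1}-z_s=E\{(\chi_s^jM_s^j-v_s^j)\Gamma_s^\nu\}.$$
By (10), the right side is the expectation in (12) for the linear test of index $j$. Its absolute value is at most $\tau$. Since $z_{h_j+1}=0$, (14) follows.

For (15), let $\nu^+$ and $\nu^-$ agree with $\nu$ except at stage $t$. There they use
$$p_t+(u\Gamma_t^\nu)_\pm(\pi_t-p_t),$$
where the subscripts denote positive and negative parts. These regimes are tailored by A1, and
$$W_t^{\nu^+}-W_t^{\nu^-}=u(X_t)(\Gamma_t^\nu)^2 .$$
Apply (14) to each of them. ∎

We next show that the individuals who are dropped carry little treatment effect.

**Lemma 3.** *For every tailored $\nu$, every $t\le T$ and every target $j$ with $h_j<t$,*
$$E\{(1-\chi_t^0)(\Gamma_t^\nu)^2\}\le\varepsilon^2,\tag{16}$$
$$E\{\Lambda_t^0(\chi_t^0-\chi_t^j)(\Gamma_t^\nu)^2\}\le2\lambda^2 .\tag{17}$$

*Proof.* Write $\Gamma=\Gamma_t^\nu$, and recall that $3T\tau=\lambda^2\le1$. Apply in turn (7), then (12), then (15) with (13):
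$$K_0E\{(1-\chi_t^0)\Gamma^2\}\le E\{\langle s^0w^0\rangle\Gamma^2\}\le E\{M_t^0\langle s^0\rangle\Gamma^2\}+\tau\le T+3T\tau\le2T .$$
This is (16).

Put $u=\chi_t^0-\chi_t^j=\langle c^0(1-c^j)\rangle\in[0,1]$. The same argument for the quadratic test of target $j$ gives
$$K_1E(u\Gamma^2)\le E\{\langle c^0s^jw^j\rangle\Gamma^2\}\le E|\Lambda_t^j|+3T\tau\le2 .$$

Now use (15), then (12) for the third kind of monitor test, and then (7):
$$\begin{aligned}
E(\Lambda_t^0u\Gamma^2)&\le E(M_t^0u\Gamma^2)+2T\tau\\
&\le E\{\langle c^0(1-c^j)w^0\rangle\Gamma^2\}+3T\tau\\
&\le2K_0E(u\Gamma^2)+\lambda^2\ \le\ 4K_0/K_1+\lambda^2=2\lambda^2 .\qquad∎
\end{aligned}$$

Each target uses its own selection probabilities $\chi^j$. Inequality (17) ensures that all targets nevertheless describe the same regime $\tilde\pi$.

**Lemma 4.** *We have $|\hat V^k-V(\tilde\pi)|\le2T\lambda$ and, for every $t$,*
$$\big[E\max_a\{\hat g_t^k(X_t,a)-\gamma_t^{\tilde\pi}(X_t,a)\}^2\big]^{1/2}\le\varepsilon/2 .\tag{18}$$

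*Proof.* Fix a target $j$, and write $h=h_j$ and $\theta_j=E(q_jW_{h+1}^{\tilde\pi})$. Let $\nu$ be a tailored regime equal to $\pi[\chi^j]$ after stage $h$. For $h<t\le T+1$, put
$$\Pi_t=\prod_{h<s<t}(1+\chi_s^0\zeta_s),\qquad y_t=E(q_j\Pi_tW_t^\nu).$$
Then $y_{h+1}=E(\Lambda^j_{T+1}Y)$ and $y_{T+1}=\theta_j$. By (1),
$$y_{t+1}-y_t=E\{q_j\Pi_t(\chi_t^0-\chi_t^j)\Gamma_t^\nu\}.$$
We have $E\Pi_t=1$, and $0\le\Pi_t\le\Lambda_t^0$ by (13). The Cauchy–Schwarz inequality and (17) bound each increment by $\sqrt2\lambda$ in absolute value. Combining this with (14) at $t=T+1$ and Lemma 1(ii),
$$|\hat\theta_j-\theta_j|\le\sqrt2T\lambda+T\tau+\alpha\le2T\lambda .$$
The first claim follows because $\theta_{\mathrm v}=V(\tilde\pi)$.

Since the dictionary is centred, $\theta_{(t,f)}=E(f\gamma_t^{\tilde\pi})$, where functions without arguments are evaluated at $(X_t,A_t)$. Let $g$ approximate $\gamma_t^{\tilde\pi}$ as in A2. The objective in (6) at $g$ is at most $2T\lambda+\xi+B\alpha\le2T\lambda+\tau$, so the same bound holds at $\check g_t$. For every $f\in\mathcal D_t$, it follows that
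$$|E\{f(\check g_t-g)\}|\le4T\lambda+2\tau+2B\alpha\le5T\lambda .$$
The coefficients of $\check g_t-g$ have ℓ₁ norm at most $2B$. Hence $E(\check g_t-g)^2\le10BT\lambda$, and because $p_t\ge1/\kappa$,
$$E\max_a\{\check g_t(X_t,a)-g(X_t,a)\}^2\le10\kappa BT\lambda=\varepsilon^2/10 .$$

After truncation, at each value of $X_t$,
$$\max_a|\hat g_t^k-\gamma_t^{\tilde\pi}|\le\max_a|\check g_t-g|+\min\{2,\max_a|g-\gamma_t^{\tilde\pi}|\}.$$
The last term has second moment at most $2\xi\le\lambda^2$. Since $\varepsilon/\sqrt{10}+\lambda\le\varepsilon/2$, (18) follows. ∎

*Completion of the proof.* Step 3 is an exponential-weights update with gains in $[-1,1]$ and initial probabilities at least $1/\kappa$. The telescoping argument used in Lemma 1 gives, for all $t$, $x$ and $a$,
$$\frac1R\sum_k\{\hat g_t^k(x,a)-\hat g_t^k(x,\pi^k)\}\le\frac{\log\kappa}{\varepsilon R}+\frac\varepsilon2\le\varepsilon .\tag{19}$$

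Write $\gamma_t^k$ for the contrast of $\tilde\pi^k$, and $\chi_t^{0,k}$ for its selection probability. Then $\gamma_t^k(X_t,\tilde\pi^k)=\chi_t^{0,k}\gamma_t^k(X_t,\pi^k)$. For any regime $\pi^*$,
$$\begin{aligned}
\gamma_t^k(X_t,\pi^*)-\gamma_t^k(X_t,\tilde\pi^k)\le{}&\hat g_t^k(X_t,\pi^*)-\hat g_t^k(X_t,\pi^k)\\
&+2\max_a|\hat g_t^k(X_t,a)-\gamma_t^k(X_t,a)|+(1-\chi_t^{0,k})|\gamma_t^k(X_t,\pi^k)| .
\end{aligned}$$
The last two terms are functions of $X_t$. By (18) and (16), each has $L_2$ norm at most $\varepsilon$ in the trial. By Cauchy–Schwarz, each has mean at most $\varepsilon\sqrt{C(\pi^*)}$ under $\pi^*$. Together with (19), this gives
$$\frac1R\sum_kE_{\pi^*}\{\gamma_t^k(X_t,\pi^*)-\gamma_t^k(X_t,\tilde\pi^k)\}\le3\varepsilon\sqrt{C(\pi^*)} .\tag{20}$$

By (2), some round has $V(\pi^*)-V(\tilde\pi^k)\le3T\varepsilon\sqrt{C(\pi^*)}$. By Lemma 4, choosing the largest $\hat V^k$ loses at most a further $4T\lambda\le\varepsilon$. This proves (a). Part (b) follows from Lemma 4 and $2T\lambda\le\varepsilon^2$.

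For (c), put $\Delta_t^k=Q_t^{\pi^{\mathrm{opt}}}-Q_t^{\tilde\pi^k}$, which is nonnegative by optimality. Summing (1) over $s>t$ gives
$$E\Delta_t^k(H_t,A_t)=\sum_{s>t}E_{\pi^{(t)}}\{\gamma_s^k(X_s,\pi^{(t)})-\gamma_s^k(X_s,\tilde\pi^k)\}.$$
By (20), its average over $k$ is at most $3T\varepsilon\sqrt{C(\pi^{(t)})}$. Also
$$\gamma_t^{\mathrm{opt}}(X_t,A_t)-\gamma_t^k(X_t,A_t)=\Delta_t^k(H_t,A_t)-\Delta_t^k(H_t,p),$$
whose mean absolute value is at most $2E\Delta_t^k(H_t,A_t)$. Adding the error in (18) proves (c).

For the computational claim, the stored weights $\omega_i$ allow all $m$ forecasts of a stage to be evaluated at one point in time polynomial in $m$, $T$, $D$, $R$ and $\kappa$. Such evaluations are needed at no more than $nT$ points. The remaining work is to form and solve the programs (6). ∎

### A.3 Proof of Theorem 2

*A tail bound.* Suppose that $e_1,e_2,\dots$ are independent and centred, with $E|e_i|^k\le(2\sigma)^kk!$ for all $k\ge2$. For $|z|\le1/(4\sigma)$, expansion of the exponential gives $E\exp(ze_i)\le\exp(8\sigma^2z^2)$. For a unit vector $u$, Markov's inequality then yields
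$$P\Big(\sum_iu_ie_i>4\sigma y\Big)\le\exp(1/2-y)\le2\exp(-y).\tag{21}$$

*The pseudo-outcomes belong to a regime.* We construct a tailored regime $\nu$ backwards, so that
$$\gamma_s^\nu(X_s,\nu)=\rho_s(X_s).\tag{22}$$
This regime depends on unknown quantities and is used only in the proof.

Condition on the groups after $t$, and suppose that (22) holds for all $s>t$. By (3), $E(Z_t\mid H_t,A_t)=Q_t^\nu(H_t,A_t)$. Hence $E(U_{ta}\mid X_t)=\gamma_t^\nu(X_t,a)$, and the regression in Step 1′ is correctly specified by A2′.

Write $\rho_s=\rho_s(X_s)$ and $\rho_{T+1}=Y$. For $r>t$, (3) gives $E(\sum_{s\ge r}\rho_s\mid H_r)=W_r^\nu\le1$. All the $\rho_s$ are nonnegative, so
$$Z_t^k\le k!\sum_{t<s_1\le\dots\le s_k\le T+1}\rho_{s_1}\cdots\rho_{s_k}.$$
As in Khas'minskii's (1959) lemma, successive conditioning removes the sums from the innermost outwards. Thus $E(Z_t^k\mid H_t,A_t)\le k!$. Given the design, the regression errors therefore satisfy the moment condition for (21) with $\sigma=\kappa$.

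For each $a$, apply (21) with both signs to an orthonormal basis of the column space of the design, taking $y=\log(4d\kappa T/\delta)$. With probability at least $1-\delta/T$, the projected error vector has norm at most $\beta$ for every $a$. Cauchy–Schwarz then gives
$$|\hat\gamma_t(x,a)-\gamma_t^\nu(x,a)|\le b_t(x,a).\tag{23}$$

On this event, $\rho_t(x)\le\gamma_t^\nu(x,\hat a_t(x))$ whenever $\rho_t(x)>0$. At such $x$, let $\nu_t$ give $\hat a_t(x)$ with probability $\rho_t(x)/\gamma_t^\nu(x,\hat a_t(x))$ and randomize otherwise. At all other $x$, let $\nu_t=p_t$. Then (22) holds at stage $t$. By induction, (22) and (23) hold at all stages with probability at least $1-\delta$.

*Proof of (a).* The statement about selected individuals has just been shown. On the same event, $\gamma_t^\nu(X_t,\hat\pi^{\mathrm{lin}})\ge\rho_t$. So (2) and (3) give
$$V(\hat\pi^{\mathrm{lin}})\ge V(\nu)=EZ_0\ge EY=V(p).\tag{24}$$

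*Proof of (b).* Put $l_{ta}(x)=b_t(x,a)^2/\beta^2$. By (23) and the definition of $\rho_t$,
$$\gamma_t^\nu(x,a)-\rho_t(x)\le\min\{1,2b_t(x,a)\}\le2\beta\min\{1,l_{ta}(x)\}^{1/2}.$$
By (2), (24) and Cauchy–Schwarz, on the same event,
$$V(\pi^*)-V(\hat\pi^{\mathrm{lin}})\le2\beta\sqrt{C(\pi^*)}\sum_t\Big[\sum_aE\min\{1,l_{ta}(X_t)\}\Big]^{1/2}.$$

If a new patient is appended to group $t$, that patient's leverage is $l_{ta}/(1+l_{ta})$, read as one when $l_{ta}=\infty$. The $n_0+1$ leverages are exchangeable and sum to at most $d$. Since $\min(1,l)\le2l/(1+l)$, the mean of $E\min\{1,l_{ta}(X_t)\}$ over training samples is at most $2d/(n_0+1)\le2dT/n$.

By Jensen's inequality, the mean of the displayed bound is at most $2\beta T\{2\kappa dTC(\pi^*)/n\}^{1/2}$. The exceptional event adds at most $\delta$. Substituting $\beta$ and using $8\sqrt2<12$ proves (b).

*Proof of (c).* On the event where (22) holds at all stages, the moment argument above gives $EZ_0^k\le k!$. Apply (21) to the further patients with $\sigma=1$, $u_i=1/\sqrt{n'}$ and $y=\log(2/\delta)$, and combine the result with (24). ∎
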